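# The Distance from Initialization to the Spurious Local Minima of Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the weights of a wide ReLU network must move from a Gaussian initialization to reach a spurious local minimum. For linearly independent inputs, the movement summed over the layers has a sharp threshold equal to 1, at every depth subexponential in the width, and some layer must move by at least 0.049. In contrast, we construct saddle points at distance $O(1/H)$ per layer in networks with $H$ hidden layers.

## 1 Introduction

Deep neural networks are trained by local search from random weights. The relevant question about bad points of the loss is therefore how close they lie to the starting point.

**Local minima in neural networks.** Choromanska et al. modeled a ReLU network as a sum over paths that are switched on at random, independently of the input [1]. Kawaguchi showed that every local minimum is global in such a model when the switches are also independent of the weights [2]. Swirszcz et al. and Yun et al. constructed spurious local minima of actual ReLU networks [3, 4], and Zimmermann et al. recently gave examples that persist under arbitrary overparameterization [5]. Karhadkar et al. proved that most activation regions contain no bad differentiable local minimum [6]. Rister and Rubin bounded the probability that a deep network is inactive at initialization [7].

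**Neural Tangent Kernel.** Jacot et al. introduced the Neural Tangent Kernel (NTK) regime of very wide networks [8]. Allen-Zhu et al. proved a gradient lower bound that excludes non-global critical points in a spectral-norm ball around the initialization, of radius inverse polynomial in the depth [9]. Zou and Gu obtained such a bound with radius of order $\delta^{3/2}m^{-3}H^{-6}\log^{-3/2}n$, for $m$ inputs with separation $\delta$, depth $H$ and width $n$ [10]. Nguyen gave a simpler argument, whose conditions involve products of the spectral norms of the layers [11].

Nitta connected the two lines of work [12]. He showed that each path is active with probability $2^{-H}$ at initialization. He then argued that the assumptions of [2] hold there, and that spurious local minima are avoided because the weights move little.

**Results of this paper.** We ask how far "move little" in [12] can be relaxed, for the actual loss and with no independence assumption.

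1. For linearly independent inputs, total movement below 1 reaches no spurious local minimum. An example shows that 1 is optimal.
2. For such inputs, every layer may also move by 0.049 simultaneously, even at depth exponential in the width. For general inputs, only the first layer needs a data-dependent bound, and such a bound is necessary.
3. Saddle points can occur within $O(1/H)$ per layer, so no gradient lower bound can give a depth-independent radius.

To our knowledge, all earlier radii for this model tend to zero with the depth.

## 2 Analysis on the distance to spurious local minima

### 2.1 Network model

Let $\varphi(u)=\max(0,u)$, applied coordinatewise. The network has $H$ hidden layers of width $n$, one output, and no biases:
$$h_0(x)=x,\qquad h_l(x)=\varphi(W_lh_{l-1}(x)),\qquad \hat Y(x)=\sqrt n\,\langle a,h_H(x)\rangle .$$
Its parameter is $\Theta=(W_1,\dots,W_H,a)$. The training data are unit vectors $X_1,\dots,X_m\in\mathbb R^{d_x}$ with labels $Y_i\in\mathbb R$, and
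$$L(\Theta)=\tfrac12\sum_{i=1}^m(\hat Y(X_i)-Y_i)^2 .$$
A *spurious local minimum* is a local minimum that is not global. It need not be strict, and $L$ need not be differentiable there.

We call $x$ *alive* at $\Theta$ if $h_H(x)\ne0$. Equivalently, at least one path is active for $x$.

The initialization $\Theta^0$ has independent $N(0,2/n)$ entries, as in [13]. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and put
$$\varepsilon_l=\|W_l-W_l^0\|,\qquad d_{\rm sum}(\Theta)=\sum_{l=1}^H\varepsilon_l,\qquad d_{\max}(\Theta)=\max_{l\le H}\varepsilon_l .$$
Let $R_{\rm sum}$ and $R_{\max}$ be the infima of these distances over all spurious local minima. Our lower bounds allow arbitrary output weights $a$. In our examples, $|a-a^0|\to0$ at fixed depth.

By homogeneity, the results on $R_{\rm sum}$ and $R_{\max}$ cover any layerwise variances $\sigma_l^2$, including those of [12]. One then measures $\varepsilon_l$ in units of $\sigma_l\sqrt{n/2}$.

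The abbreviation w.h.p. means with probability tending to 1 as $n\to\infty$. Limits of random quantities are in probability.

### 2.2 Analysis

**Gaussian tools.** In this subsection, a Gaussian vector or matrix has independent $N(0,2/n)$ entries. If $F$ is a 1-Lipschitz function of such entries, Gaussian concentration gives
$$P\big(\pm(F-EF)\ge\tau\big)\le e^{-n\tau^2/4}. \tag{1}$$
In particular, every median of $F$ is within $2/\sqrt n$ of $EF$.

We also use Gordon's inequality [14]. Let $(U_{ij})$ and $(U'_{ij})$ be finite centered Gaussian arrays with $EU_{ij}U_{i'j'}\ge EU'_{ij}U'_{i'j'}$, and with equality whenever $i=i'$. Then, for all real $b_{ij}$,
$$E\min_i\max_j(U_{ij}+b_{ij})\ \ge\ E\min_i\max_j(U'_{ij}+b_{ij}). \tag{2}$$

The *mean width* of a set $V$ of unit vectors is $w(V)=E\sup_{v\in V}\langle\xi,v\rangle$, where $\xi$ is Gaussian. Giryes et al. used mean width to study random networks [15]. Maillard et al. and Stojnic applied Gordon's inequality to the injectivity of such networks [16, 17].

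**Flow of analysis.** Theorem 1 shows that an input stays alive throughout a large neighborhood of $\Theta^0$. Its proof follows the mean width of the set of all directions that a layer's output can take. Theorem 2 deduces the absence of spurious local minima. Theorems 3 and 4 give matching examples. Theorems 5 and 6 treat independent path activations and saddle points.

**Analysis of the active paths.**

**Theorem 1.** *For each $\eta\in(0,1/2)$ there are $c>0$ and $n_0$, depending only on $\eta$, with the following property. Let $n\ge n_0$, let $H$ and $d_x$ be arbitrary, and let $x$ be a unit vector. With probability at least $1-He^{-cn}$, $x$ is alive at every $\Theta$ satisfying*
$$\text{(a)}\ \ d_{\rm sum}(\Theta)\le1-2\eta\qquad\text{or}\qquad\text{(b)}\ \ d_{\max}(\Theta)\le0.049 .$$

The proof needs two lemmas. For $t\in(0,1]$ and $\xi\in\mathbb R^n$, define
$$\Phi(t)=\sqrt{t^2+\frac{\arcsin t-t}{\pi}},\qquad K_t(\xi)=\{z\in\mathbb R^n:\langle\xi,\varphi(z)\rangle\ge t\,|\varphi(z)|\}.$$
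The set $K_t(\xi)$ contains every $z$ with $\varphi(z)=0$. The strict inequality $\Phi(t)>t$ is what removes the depth from our bounds.

**Lemma 1.** *Fix $t\in(0,1)$ and $0<s<\min\{1,\Phi(t)\}$. Let $g,\xi\in\mathbb R^n$ be independent Gaussian vectors. There is $c>0$ such that $P(\operatorname{dist}(g,K_t(\xi))\le s)\le e^{-cn}$ for all large $n$.*

*Proof.* For $\theta\in[0,\pi/2]$, put $g_\theta=g\cos\theta+\xi\sin\theta$ and
$$N(\theta)=|\varphi(g_\theta)|^2,\qquad M(\theta)=\sum_j\min\{\varphi(-g_j),\varphi(g_{\theta,j})\}^2 .$$
Then $EN(\theta)=1$. Polar coordinates for $(g_j,\xi_j)$ give
$$EM(\theta)=\frac2\pi\int_0^\theta\min\{\sin u,\sin(\theta-u)\}^2\,du=\frac{\theta-\sin\theta}{\pi}.$$

Fix $\tau>0$. Both $N$ and $M$ are sums of independent subexponential variables, and their square roots are $(|g|+|\xi|)$-Lipschitz in $\theta$. By Bernstein's inequality on a finite net, both are within $\tau$ of their means for all $\theta$, except with exponentially small probability. Assume this event.

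Take $z\in K_t(\xi)$ and let $J=\{j:z_j>0\}$. If $J$ is empty, then $|g-z|^2\ge N(0)\ge1-\tau$.

Otherwise, put $v=\varphi(z)/|\varphi(z)|$ and $\rho=\max\{\langle g,v\rangle,0\}$. On $J$ the vector $z$ is a positive multiple of $v$, and off $J$ it is nonpositive. Therefore
$$|g-z|^2\ \ge\ \sum_{j\in J}g_j^2-\rho^2+\sum_{j\notin J}\varphi(g_j)^2\ =\ N(0)+\sum_{j\in J}\varphi(-g_j)^2-\rho^2. \tag{3}$$

Write $(\rho,t)=r(\cos\theta,\sin\theta)$. Since $\langle\xi,v\rangle\ge t$, we have $\langle g_\theta,v\rangle\ge r$. The unit vector $v$ is nonnegative and supported on $J$, so
$$\rho^2+t^2=r^2\le N(\theta)-\sum_{j\notin J}\varphi(g_{\theta,j})^2. \tag{4}$$
Combining (3) and (4),
$$|g-z|^2\ \ge\ t^2+N(0)-N(\theta)+M(\theta)\ \ge\ t^2+\frac{\theta-\sin\theta}\pi-3\tau .$$
By (4), $\sin\theta=t/r\ge t/\sqrt{1+\tau}$. The function $\theta-\sin\theta$ is increasing. Hence both lower bounds on $|g-z|^2$ exceed $s^2$, uniformly in $z$, when $\tau$ is small. ∎

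**Lemma 2.** *Fix $s,t$ as in Lemma 1. There are $c>0$ and $n_0$, depending only on $s,t$, such that the following holds for $n\ge n_0$. Let $V\subset\mathbb R^d$ be a nonempty set of unit vectors, and let $\varepsilon\ge0$ satisfy $w(V)+\varepsilon\le s$. If $W\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ are independent and Gaussian, then*
$$P\big(\operatorname{dist}(WV,K_t(\xi))\le\varepsilon\big)\le e^{-cn}.$$

*Proof.* We first show that every fixed nonempty $K\subset\mathbb R^n$ satisfies
$$E\operatorname{dist}(WV,K)\ge E\operatorname{dist}(g,K)-w(V). \tag{5}$$
In (2), take $i=(v,z)\in V\times K$, let $j=u$ range over unit vectors, and set
$$U=\langle u,Wv\rangle+\gamma,\qquad U'=\langle g,u\rangle+\langle g',v\rangle,\qquad b=-\langle u,z\rangle .$$
Here $\gamma\in\mathbb R$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ are Gaussian and independent of each other and of $W$. The covariance of $U$ minus that of $U'$ is
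$$\tfrac2n(1-\langle u,u'\rangle)(1-\langle v,v'\rangle).$$
This is nonnegative and vanishes when $v=v'$. Letting finite sets of $u$ become dense proves (5) for finite $V$ and $K$. Increasing these to dense subsets proves it in general, by dominated convergence.

Choose $\tau>0$ with $s+3\tau<\min\{1,\Phi(t)\}$. By Lemma 1 and Markov's inequality, all $\xi$ outside a set of exponentially small probability satisfy
$$P_g\big(\operatorname{dist}(g,K_t(\xi))>s+3\tau\big)\ge\tfrac12 .$$
For such $\xi$ and large $n$, (1) gives $E_g\operatorname{dist}(g,K_t(\xi))\ge s+2\tau$. Then (5) gives $E_W\operatorname{dist}(WV,K_t(\xi))\ge\varepsilon+2\tau$. This distance is 1-Lipschitz in $W$, so (1) completes the proof. ∎

*Proof of Theorem 1.* Write $v_l=h_l(x)/|h_l(x)|$ when $h_l(x)\ne0$. The vector $W_lv_{l-1}$ is within $\varepsilon_l$ of $W_l^0v_{l-1}$. Hence
$$\operatorname{dist}(W_l^0v_{l-1},K_t(\xi))>\varepsilon_l\quad\Longrightarrow\quad h_l(x)\ne0\ \text{ and }\ \langle\xi,v_l\rangle<t. \tag{6}$$
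We use induction on $l$. At step $l$ we condition on $W_1^0,\dots,W_{l-1}^0$, which are independent of $W_l^0$.

[For (b)] Let $V_l$ be the set of all $v_l$ obtained with $\varepsilon_1,\dots,\varepsilon_l\le0.049$. The induction claim is that $h_l(x)\ne0$ for all these weights and that $w(V_l)\le0.9502$. It holds for $V_0=\{x\}$.

Since $\arcsin0.95>1.2532$, we have $\Phi(0.95)>0.9994$. Apply Lemma 2 with
$$V=V_{l-1},\qquad \varepsilon=0.049,\qquad t=0.95,\qquad s=0.9992 .$$
By Markov's inequality and (6), the following holds for $W_l^0$ outside a set of probability $2e^{-cn}$: all admissible weights give $h_l(x)\ne0$, and
$$P_\xi\Big(\sup_{v\in V_l}\langle\xi,v\rangle\le0.95\Big)\ge\tfrac12 .$$
By (1), $w(V_l)\le0.95+2/\sqrt n$. This proves the claim for large $n$.

[For (a)] Put $T_l=\varepsilon_1+\dots+\varepsilon_l$. For $0\le b\le1-2\eta$, let $V_l(b)$ be the set of all $v_l$ obtained with $T_l\le b$. The induction claim is that $h_l(x)\ne0$ whenever $T_l\le1-2\eta$, and that
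$$w(V_l(b))\le b+\eta\qquad(0\le b\le1-2\eta).$$
It holds for $l=0$.

Choose $\tau\in(0,\eta/4)$ such that $\Phi(t)>t+3\tau$ on $[\eta/2,1]$. For each pair of integers $p,q\ge0$ with $(p+q)\tau\le1-2\eta$, set
$$V=V_{l-1}(\min\{(p+1)\tau,1-2\eta\}),\quad\varepsilon=(q+1)\tau,\quad t=(p+q-1)\tau+\eta,\quad s=t+3\tau .$$
Then $w(V)+\varepsilon\le s<\min\{1,\Phi(t)\}$, so Lemma 2 applies.

The number of pairs depends only on $\eta$. Thus, for $W_l^0$ outside a set of exponentially small probability, the inequalities $\operatorname{dist}(W_l^0V,K_t(\xi))>\varepsilon$ hold for all pairs at once with $\xi$-probability at least $1/2$.

On that event, consider any weights with $T_l\le b$, and take $p=\lfloor T_{l-1}/\tau\rfloor$ and $q=\lfloor\varepsilon_l/\tau\rfloor$. By (6), $h_l(x)\ne0$ and $\langle\xi,v_l\rangle<b+\eta-\tau$. By (1), $w(V_l(b))\le b+\eta-\tau+2/\sqrt n$. This proves the claim for large $n$.

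A union bound over the layers, with a smaller $c$, proves the theorem. ∎

**Analysis of the local minima.** The next lemma is deterministic. It uses a layer with linearly independent outputs, as Nguyen and Hein did for smooth activations [18]. It also moves a local minimum along a level set, as Laurent and von Brecht did for linear networks [19].

**Lemma 3.** *Let $\Theta$ be a local minimum at which every $X_i$ is alive. If $h_k(X_1),\dots,h_k(X_m)$ are linearly independent for some $0\le k\le H$, then $L(\Theta)=0$.*

*Proof.* If $k=H$, then $L$ is convex in $a$ with minimum 0. So let $k<H$. Put $r_j=\hat Y(X_j)-Y_j$, and suppose that $r_i\ne0$.

Choose $u$ with $\langle u,h_k(X_j)\rangle=\delta_{ij}$ for all $j$. Obtain $\Theta_t$ by replacing $W_{k+1}$ with $W_{k+1}(I+t\,h_k(X_i)u^T)$. For $t>-1$, this multiplies $h_H(X_i)$ by $1+t$ and leaves the other $h_H(X_j)$ unchanged.

Differentiating $L(\Theta_t)$ at $t=0$ gives $r_i\hat Y(X_i)=0$, so $\hat Y(X_i)=0$. Hence $\Theta_t$ has the same outputs as $\Theta$, and it is also a local minimum for small $t$. The gradient in $a$ vanishes at both points:
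$$\sum_jr_jh_H(X_j)=0,\qquad\sum_jr_jh_H(X_j)+t\,r_ih_H(X_i)=0 .$$
Thus $h_H(X_i)=0$, a contradiction. ∎

Let $\lambda_n$ be the least eigenvalue of the Gram matrix of the vectors $\varphi(W_1^0X_i)$. It does not depend on $H$. For fixed, pairwise non-parallel inputs, it converges to a constant $\lambda>0$ (see the supplementary material).

**Theorem 2.** *Let $\eta,c,n_0$ be as in Theorem 1, and let $n\ge n_0$. With probability at least $1-mHe^{-cn}$, the following holds for all labels. Every local minimum satisfying (a) or (b) has zero loss, provided that the inputs are linearly independent or that $\varepsilon_1<\sqrt{\lambda_n/m}$.*

*Proof.* By Theorem 1, all inputs are alive. If they are linearly independent, apply Lemma 3 with $k=0$. Otherwise, with $X=(X_1\cdots X_m)$,
$$\|\varphi(W_1X)-\varphi(W_1^0X)\|\le\|(W_1-W_1^0)X\|_F\le\sqrt m\,\varepsilon_1<\sqrt{\lambda_n}.$$
So $\varphi(W_1X)$ has rank $m$, and Lemma 3 applies with $k=1$. ∎

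The next theorem shows that the threshold in (a) cannot be raised. It uses the familiar local minima created by inactive neurons; compare [3].

**Theorem 3.** *Fix pairwise non-parallel inputs, labels that are not all zero, and $\eta>0$. Let $\log H=o(n)$. W.h.p. $\min L=0$ and there is a spurious local minimum with $\varepsilon_1\le1+\eta$ and $\varepsilon_2=\dots=\varepsilon_H=0$. For fixed $H$, it can be chosen with $|a-a^0|\to0$.*

Theorems 2 and 3 give our main result.

**Corollary 1.** *Fix linearly independent inputs and labels that are not all zero. For every sequence of depths with $\log H=o(n)$,*
$$R_{\rm sum}\longrightarrow1,\qquad\text{and w.h.p.}\quad0.049\le R_{\max}\le1+o(1).$$

The perturbation in Theorem 3 has rank one, so Corollary 1 also holds with Frobenius norms.

The first-layer condition in Theorem 2 cannot be dropped, and its order in $\lambda$ is optimal.

**Theorem 4.** *Take the inputs $X_\pm=(\cos\delta,\pm\sin\delta)$ and $X_0=(1,0)$, with labels $Y_\pm=0$ and $Y_0=1$. Then $\lambda\sim4\delta^3/(9\pi)$ as $\delta\to0$. There are absolute constants $c,C,\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and each fixed $H$, w.h.p.*
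$$c\sqrt\lambda\le R_{\max}\le C\sqrt\lambda .$$

**Analysis of independent gates and saddle points.** Consider the model $h_l=D_lW_lh_{l-1}$, where the $D_l$ are diagonal matrices of independent fair $0/1$ entries, drawn independently of the weights. Every path is switched on with probability $2^{-H}$, independently of the weights and the input. These are the properties studied in [12].

**Theorem 5.** *Fix $H$, a unit vector $x$, and $\eta>0$. In the model with independent gates, w.h.p. there is a $\Theta$ with $d_{\max}(\Theta)\le1/H+\eta$ and $h_H(x)=0$.*

Thus the conclusion $h_H(x)\ne0$ of Theorem 1(b) fails in this model. The same mechanism produces saddle points in the actual ReLU network.

**Theorem 6.** *Let $X_1,X_2$ be orthonormal, with labels $1,-1$. There is an absolute constant $C$ such that, for each fixed $H\ge3$, w.h.p. the ReLU network has a parameter $\Theta$ with*
$$d_{\max}(\Theta)\le C/H,\qquad L(\Theta)=1,\qquad\nabla L(\Theta)=0 .$$
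*The loss is smooth near $\Theta$, and $\Theta$ is neither a local minimum nor a local maximum. Moreover, $W_1=W_1^0$ and $a=a^0$.*

Theorems 3–6 are proved in the supplementary material.

## 3 Discussion

Nitta argued that the dependence of a path's activation on its weights is negligible at large width [12]. Theorems 1 and 5 show that the dependence between gates and weights matters once all paths are considered together. With independent gates, perturbations of size $1/H$ accumulate until the signal vanishes. An actual ReLU layer reduces the mean width from about $\Phi(t)$ to at most about $t$, so it absorbs a constant perturbation in every layer.

Allen-Zhu et al. and Zou and Gu exclude all non-global critical points, and they also prove convergence of gradient descent [9, 10]. Theorem 6 applies to their setting, in which the first and last layers are fixed: take the inputs $(\pm1,1)/\sqrt2$. It shows that their radius cannot be improved beyond order $1/H$. On the same data, spurious local minima remain at constant distance.

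Our theorems concern the landscape. They apply to any training trajectory that stays in the stated region, but they do not assert convergence. We have not determined the best constant for $R_{\max}$, or the exact order in $H$ of the distance to the nearest saddle point. The constants $c$ and $n_0$ are not optimized.

## 4 Conclusions

For linearly independent inputs, the absence of spurious local minima near a Gaussian initialization extends up to total movement 1, and no further. This holds at every subexponential depth. The admissible movement per layer is of constant order, whereas saddle points can approach the initialization as the depth grows. Vector outputs, biases and unequal widths remain to be treated.

## Supplementary material

**Gram matrices.** For fixed $l$, the Gram matrix of the vectors $h_l(X_i)$ at $\Theta^0$ converges as $n\to\infty$, by the law of large numbers applied layer by layer. In the limit, a layer maps two unit vectors at angle $\theta$ to unit vectors with inner product [20]
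$$\kappa(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi. \tag{7}$$

For pairwise non-parallel $X_i$, the functions $y\mapsto\varphi(\langle y,X_i\rangle)$ are linearly independent, since they have kinks along distinct hyperplanes. So the limiting Gram matrix of the first layer is positive definite. By induction, the same is true at every fixed layer.

**Proof of Theorem 3.** Assume $Y_1\ne0$. Set
$$W_1=W_1^0-(1+\eta/2)\,\varphi(W_1^0X_1)X_1^T,\qquad W_l=W_l^0\quad(l\ge2).$$
Then $\varepsilon_1\to1+\eta/2$. Almost surely every coordinate of $W_1X_1$ is strictly negative. Hence $\hat Y(X_1)=0$ and $L\ge Y_1^2/2$ for all nearby hidden weights and all $a$.

Rows $y$ of $W_1^0$ with $\langle y,X_1\rangle<0$ are unchanged. Each hyperplane $X_i^\perp$ with $i\ge2$ meets this open half-space. By the kink argument, the Gram matrix of $h_1(X_2),\dots,h_1(X_m)$ has a positive definite limit.

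Linear independence survives the later layers. Indeed, take $k\le m$ linearly independent nonnegative vectors. By the Harris inequality, a Gaussian row has positive inner product with all of them with probability at least $2^{-k}$. Given this event, the $k$ inner products have a joint density. So $k$ such rows almost surely make the outputs linearly independent.

A layer therefore fails with probability at most $P(\mathrm{Bin}(n,2^{-k})<k)$. This is exponentially small in $n$, and $\log H=o(n)$.

Thus w.h.p. we can choose $a$ to fit $Y_2,\dots,Y_m$ exactly. This gives a local minimum with $L=Y_1^2/2$. The same argument at $\Theta^0$, with all $m$ inputs, shows that $\min L=0$.

For fixed $H$, the Gram matrix of $h_H(X_2),\dots,h_H(X_m)$ has a positive definite limit, and the outputs with $a=a^0$ are $O_P(1)$. The least-norm correction to $a^0$ is therefore $O_P(n^{-1/2})$. ∎

**Proof of Theorem 4.** Order the inputs as $X_+,X_0,X_-$. By (7), the limiting Gram matrix of the first layer is
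$$X^TX+\frac{\delta^3}{3\pi}\begin{pmatrix}0&1&8\\1&0&1\\8&1&0\end{pmatrix}+O(\delta^5).$$
The matrix $X^TX$ has eigenvalues $1+2\cos^2\delta$, $2\sin^2\delta$ and $0$, with null vector $(1,-2\cos\delta,1)$. First-order perturbation theory gives $\lambda=4\delta^3/(9\pi)+O(\delta^4)$. The lower bound on $R_{\max}$ follows from Theorem 2.

For the upper bound, put $p_0=(\cos\delta,0)$ and $q_0=(0,\sin\delta)$. Given $p_{l-1}$ and $q_{l-1}$, define
$$z=W_l^0p_{l-1},\qquad u=W_l^0q_{l-1},\qquad z_j^*=\operatorname{sign}(z_j)\max\{|z_j|,2|u_j|\}.$$
Let $\tilde p$ be the component of $p_{l-1}$ orthogonal to $q_{l-1}$. With $D=\operatorname{diag}(1_{z_j>0})$, set
$$W_l=W_l^0+(z^*-z)\tilde p^T/|\tilde p|^2,\qquad p_l=Dz^*,\qquad q_l=Du .$$
The vectors $z^*$ and $z^*\pm u$ have the same nonzero signs. By induction, $h_l(X_\pm)=p_l\pm q_l$ and $h_l(X_0)=p_l/\cos\delta$.

The law of large numbers shows inductively that $|q_l|\to\sin\delta$, that $\langle p_l,q_l\rangle\to0$, and that $|p_l|$ has a limit of at least $\cos\delta$. Here we use that $z_j$ and $u_j$ are asymptotically independent and that $z_j^*$ is even in $u_j$. Consequently, w.h.p.
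$$|z^*-z|^2\le\sum_j4u_j^2\,1_{|z_j|\le2|u_j|}\le C\delta^3,$$
with $C$ independent of $l$. Hence $d_{\max}=O(\delta^{3/2})$.

Near these hidden weights, the three inputs share all their gates. The outputs are then confined to the plane $\hat Y(X_+)+\hat Y(X_-)=2\cos\delta\,\hat Y(X_0)$, which does not contain the label vector.

The Gram matrix of $p_H,q_H$ has a positive definite limit. So an $O_P(n^{-1/2})$ change of $a^0$ makes the output vector equal to the projection of the labels onto that plane. This is a local minimum with positive loss. It is spurious because $\min L=0$ by Theorem 3. ∎

**A lemma on Gaussian products.** Theorems 5 and 6 rest on the following lemma.

**Lemma 4.** *Fix $k\ge1$ and $\eta>0$. Let $E_0,\dots,E_k$ be Euclidean spaces with $\dim E_l/n\to1/2$ for $l\ge1$. Let $A_l:E_{l-1}\to E_l$ be independent matrices with independent $N(0,2/n)$ entries, and let $v_0\in E_0$ be a fixed nonzero vector. W.h.p. there are $v_l\in E_l$ with $v_k=0$, with $0<|v_l|\le|v_0|$ for $l<k$, and with*
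$$|v_l-A_lv_{l-1}|\le(1/k+\eta)\,|v_{l-1}|\qquad(1\le l\le k).$$

*Proof.* Consider the real Hilbert space whose orthonormal basis is the set of finite words in $2k$ letters. Let $\Omega$ be the empty word. Let $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ be the operators that prepend the respective letters. They are isometries whose ranges are orthogonal to each other and to $\Omega$. Put $C_l=\alpha_l+\beta_l^*$.

We use Voiculescu's theorem ([21]; see [22] for real matrices). Let $G_1,\dots,G_k$ be independent $N\times N$ matrices with independent $N(0,1/N)$ entries. Then every noncommutative polynomial $P$ in $k$ variables and their adjoints satisfies
$$N^{-1}\operatorname{tr}P(G)\longrightarrow\langle\Omega,P(C)\Omega\rangle . \tag{8}$$

[The limiting problem] Put $s_l=l/k$, $c_l=\sqrt{1-s_l^2}$ and $e_0=\Omega$. We claim that there are unit vectors satisfying
$$\begin{aligned}e_l&=c_l\alpha_le_{l-1}+s_l\beta_{l+1}f_{l+1}&&(1\le l<k),\\ f_l&=-s_l\alpha_le_{l-1}+c_l\beta_{l+1}f_{l+1}&&(1\le l\le k).\end{aligned} \tag{9}$$
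The last term is absent when $l=k$, since $c_k=0$.

To construct them, regard the squared coefficients in (9) as transition probabilities of a finite Markov chain on the symbols $e_l,f_l$, absorbed at $e_0$. Every state can reach $e_0$, so absorption is certain.

Repeated substitution in (9) gives a series with one word for each absorbed trajectory. Distinct trajectories give distinct words, and each squared coefficient is the probability of its trajectory. The series therefore define unit vectors. Decomposing by the first step shows that they satisfy (9).

From (9), $\alpha_le_{l-1}=c_le_l-s_lf_l$ and $\beta_l^*e_{l-1}=s_{l-1}f_l$. With $e_k=0$, it follows that
$$C_le_{l-1}=c_le_l-f_l/k\qquad(1\le l\le k). \tag{10}$$

Every word has the form $P(C)\Omega$. This follows by induction on its length, using $\alpha_l=C_l-\beta_l^*$ and $\beta_l=C_l^*-\alpha_l^*$. Given $\tau>0$, we may thus choose polynomials with $|P_l(C)\Omega-e_l|<\tau$, where $P_0=1$ and $P_k=0$.

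[Finite dimensions] Normalize $|v_0|=1$. The conclusion depends on $A_1$ only through $A_1v_0$. We may therefore assume that $\dim E_0=\dim E_1$ and that $v_0$ is uniform on the unit sphere of $E_0$, independently of the matrices.

Let $N=\max_l\dim E_l$. Realize $E_l$ as a coordinate subspace of $\mathbb R^N$ with projection $Q_l$, and write $A_l=\sqrt{2N/n}\,Q_lG_lQ_{l-1}$.

The norms $\|G_l\|$ are bounded w.h.p., and $I-Q_l$ has rank $o(N)$. So inserting projections $Q_l$ does not change the limits in (8). Also, $\langle v_0,Bv_0\rangle-N^{-1}\operatorname{tr}B\to0$ for matrices $B$ of bounded norm that are independent of $v_0$.

Put $\tilde e_l=Q_lP_l(G)v_0$. By these facts, (10) and $\|C_l\|\le2$, w.h.p.
$$\big||\tilde e_l|-1\big|\le2\tau\quad(l<k),\qquad|A_l\tilde e_{l-1}-c_l\tilde e_l|\le1/k+4\tau .$$
For small $\tau$, the vectors $v_l=c_1\cdots c_l\,\tilde e_l$ have the required properties. ∎

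**Proof of Theorem 5.** Condition on the gates. Apply Lemma 4 with $k=H$, $v_0=x$, $E_0=\mathbb R^{d_x}$, $E_l=\operatorname{range}D_l$ and $A_l=D_lW_l^0|_{E_{l-1}}$. Set
$$W_l=W_l^0+(v_l-A_lv_{l-1})v_{l-1}^T/|v_{l-1}|^2 .$$
Then $\varepsilon_l\le1/H+\eta$ and $h_l(x)=v_l$. In particular, $h_H(x)=0$. ∎

**Proof of Theorem 6.** Let $k=\lfloor H/3\rfloor$. The first $k$ layers bring the two inputs close together. The next $k$ merge them, and the last $k$ annihilate the back-propagated signal. All estimates below hold w.h.p., and $c,C$ denote absolute constants.

[Layers $1,\dots,k$] Leave these layers unchanged. The limiting angles between the two signals satisfy $\theta_0=\pi/2$, $\theta_l>0$ and $\cos\theta_{l+1}=\kappa(\theta_l)$.

Put $\omega_l=1-\cos\theta_l$. Since $\sin\theta-\theta\cos\theta\ge2\theta^3/(3\pi)$ on $[0,\pi/2]$, we have $\omega_{l+1}\le\omega_l-c\,\omega_l^{3/2}$. Hence $\omega_{l+1}^{-1/2}\ge\omega_l^{-1/2}+c/2$, which gives the familiar decay $\theta_k\le C/k$.

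Write $h_k(X_1)=p_k+q_k$ and $h_k(X_2)=p_k-q_k$. Then
$$|p_k|\to\cos(\theta_k/2)\ge1/\sqrt2,\qquad|q_k|\to\sin(\theta_k/2)\in(0,C/k],\qquad\langle p_k,q_k\rangle\to0 .$$

[A reference trajectory] For $l>k$, define
$$z_l=W_l^0p_{l-1},\quad p_l=\varphi(z_l),\quad D_l=\operatorname{diag}(1_{z_{l,j}>0}),\quad E_l=\operatorname{range}D_l\cap p_l^\perp .$$
Put $E_k=p_k^\perp$. Let $\Pi_l$ be the orthogonal projection onto $E_l$, and let $A_l=\Pi_lW_l^0|_{E_{l-1}}$. For $l>k$ we have $\dim E_l/n\to1/2$, $|p_l|-|p_k|\to0$ and $\|W_l^0\|\le3$.

Condition on the first $k$ layers and on all the $z_l$. The restrictions of the $W_l^0$ to $p_{l-1}^\perp$ remain independent Gaussian matrices. So Lemma 4 applies to the $A_l$ and to their transposes.

[Layers $k+1,\dots,2k$] Apply Lemma 4 to $A_{k+1},\dots,A_{2k}$, starting from $\Pi_kq_k$. Choose the resulting vectors $q_{k+1},\dots,q_{2k}$ as measurable functions of these matrices. Then $q_{2k}=0$, and $0<|q_l|\le|q_k|$ for $k\le l<2k$. Moreover,
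$$|q_l-D_lW_l^0q_{l-1}|\le(2/k)|q_{l-1}|\qquad(k<l\le2k). \tag{11}$$

To see (11), note that on $E_{l-1}$ the maps $D_lW_l^0$ and $A_l$ differ only in the component along $p_l$. That component is a single Gaussian row independent of the matrices $A$, so it contributes $O_P(n^{-1/2})|q_{l-1}|$. Replacing $\Pi_kq_k$ by $q_k$ contributes $o(1)|q_k|$.

Put $p_k^*=p_k$. For $k<l\le2k$, define
$$u_l=q_l+(I-D_l)W_l^0q_{l-1},\qquad z_{l,j}^*=z_{l,j}+\operatorname{sign}(z_{l,j})|u_{l,j}|,\qquad p_l^*=D_lz_l^* .$$
The vectors $z_l^*\pm u_l$ have the same nonzero signs as $z_l$. Hence $\varphi(z_l^*\pm u_l)=p_l^*\pm q_l$.

Define $W_l$ by $W_lp_{l-1}^*=z_l^*$ and $W_lq_{l-1}=u_l$, with $W_l=W_l^0$ on the orthogonal complement of these two vectors. Then
$$h_{2k}(X_1)=h_{2k}(X_2)=p_{2k}.$$

We now bound the movement. For $l>k$, the coordinates of $p_l^*-p_l$ are $|q_{l,j}|$. Also $|u_l|\le4|q_k|$. Together with (11), this gives
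$$|(W_l-W_l^0)p_{l-1}^*|\le7|q_k|,\qquad|(W_l-W_l^0)q_{l-1}|\le(2/k)|q_{l-1}| .$$

For $k<l<2k$, we have $q_l\perp p_l$, $\langle p_l^*,p_l\rangle\ge|p_l|^2$ and $1/2\le|p_l^*|\le3|p_l|$. So the angle between $p_l^*$ and $q_l$ has sine at least $1/3$. For $l=k$, this angle tends to $\pi/2$. Thus each $W_l$ is well defined, and $\varepsilon_l\le C/k$.

[Layers $2k+1,\dots,H$] Put
$$\tau=\frac{\langle a^0,p_H\rangle}{\sum_j|a_j^0|\,p_{H,j}}=O_P(n^{-1/2}),\qquad a_j=a_j^0\,(1-\tau\operatorname{sign}a_j^0).$$
Then $\langle a,p_H\rangle=0$. So $b_H=D_Ha$ is a nonzero vector of $E_H$, conditionally independent of the $A_l$.

Apply Lemma 4 to $A_H^T,\dots,A_{H-k+1}^T$, starting from $b_H$. This gives $b_l\in E_l$ with $b_{H-k}=0$. Set
$$W_l=W_l^0+b_l(b_{l-1}-A_l^Tb_l)^T/|b_l|^2\qquad(H-k<l\le H),$$
and leave the layers $2k<l\le H-k$ unchanged. Then $\varepsilon_l\le2/k$ for $l>2k$.

Each correction annihilates $p_{l-1}$. So both inputs follow the reference trajectory from layer $2k$ onward. Both outputs are zero, and $L=1$. No hidden neuron has zero net input, so $L$ is a polynomial near $\Theta$.

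[The gradient] Let $H-k<l\le H$. Since $\langle b_l,z_l\rangle=\langle b_l,p_l\rangle=0$, the vector $D_{l-1}(W_l^0)^Tb_l$ is orthogonal to $p_{l-1}$. It therefore equals $A_l^Tb_l$, and so
$$D_{l-1}W_l^Tb_l=b_{l-1}.$$
Thus, for $H-k\le l\le H$, the gradient of either output with respect to the net input of layer $l$ is $\sqrt n\,b_l$.

Because $b_{H-k}=0$, we have $\nabla_{W_l}L=0$ for $l\le H-k$. With respect to the later layers and $a$, the two outputs have identical gradients, since $H-k\ge2k$. Their residuals are $-1$ and $1$, so these contributions cancel. Hence $\nabla L=0$.

Both inputs are alive, so $\Theta$ is not a local minimum by Lemma 3. Moving $a$ changes both outputs to a common value $y$ and the loss to $1+y^2$, so $\Theta$ is not a local maximum.

Finally, multiply row $j$ of $W_H$ by $1-\tau\operatorname{sign}a_j^0>0$, and divide $a_j$ by the same number. This invertible linear change of parameters preserves $L$. It restores $a=a^0$ and changes $\varepsilon_H$ by $o(1)$. ∎
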